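# A Short Convergence Proof for Gaussian Belief Propagation in Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sui, Marelli and Fu bounded the increments of Gaussian belief propagation for weighted least-squares estimation on networks with cycles and vector states, assuming that every node has a self measurement of full column rank. We give a short, elementary proof of their two theorems under the same assumption. We show that the information matrices converge exponentially, and that the estimates do so if $\bar u\theta<1$, where $\bar u+1$ is the largest degree and $\theta<1$ is explicit. The original bounds follow with their constants, once two misprints are corrected. The main observation is that the messages, written as cost functions with their additive constants retained, increase pointwise. The bound for the estimates then follows from the bound for the information matrices by evaluating two quadratics at one point. An example shows that the rank assumption alone does not make the estimates converge.

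## I. INTRODUCTION

Belief propagation (BP) computes marginal distributions by exchanging messages along the edges of a graph [2]. On a tree it is exact after finitely many steps. On a graph with cycles it may fail to converge. For Gaussian models with scalar variables, diagonal dominance [3] and walk-summability [4] are sufficient for convergence.

Sui, Marelli and Fu [1] treated vector variables in a distributed estimation problem. They gave explicit exponential bounds on the increments of the covariances and of the estimates. Their method unwraps the graph into a tree, collapses the tree into a line, applies a contraction in the Riemannian metric on positive definite matrices, and analyzes the inverse of a block tridiagonal matrix. Most derivations are omitted in [1]; the method is carried out, for related accuracy bounds, in [5].

The later work closest to ours is the following.

- Du, Ma, Wu, Kar and Moura [6], [7] prove convergence of the information matrices using monotonicity and the Birkhoff metric. They characterize convergence of the estimates by the spectral radius of a matrix built from the limiting messages.
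- Marelli, Sui, Fu and Sun [8] bound the information matrices by matrix inequalities, under a different assumption and initialization. For the estimates they study a linear recursion on a reduced graph. Their rates are also expressed through the limiting messages.
- Yang, Zhang and Fu [9] show that, with scalar states and the initialization of [8], the estimates converge on cyclic graphs without any degree condition.

The fixed points of the covariance equations, including the block case, are studied in [10].

The purpose of this paper is to prove the theorems of [1] directly. We use no unwrapped graph, no metric on matrices, no band matrix formula and no stability analysis of the recursion for the means. One induction controls the information matrices. The estimates then follow from a simple fact: if one quadratic lies below another and their curvatures are close, then their minimizers are close, relative to the heights of the quadratics.

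Several ingredients are borrowed. The cost form of Gaussian BP is the min-sum algorithm [11], and its monotonicity is that of value iteration with nonnegative costs [12]. Lemma 2 is a variant of [8, Lemma 3] that compares consecutive iterates. Its contraction factors have the form found by Bougerol [13] and used in [1], [5]. The step that we have not found in the BP literature is the use of pointwise monotonicity to pass from the information matrices to the estimates.

## II. PROBLEM FORMULATION

Consider a finite undirected graph in which node $i$ has neighbor set $\mathcal N_i$ and state $x_i\in\mathbb R^{n_i}$. The measurements are

$$h_i=H_ix_i+\omega_i,\qquad h_{i,j}=H_{i,j}x_i+H_{j,i}x_j+\omega_{i,j}\quad(j\in\mathcal N_i).$$

The noises are independent, zero mean and Gaussian, with covariances $W_i>0$ and $W_{i,j}>0$. An edge measurement is shared by its two ends, so $h_{i,j}=h_{j,i}$ and $W_{i,j}=W_{j,i}$. Put

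$$A_i=H_i^TW_i^{-1}H_i,\qquad B_{i,j}=H_{i,j}^TW_{i,j}^{-1}H_{i,j}.$$

The regularity condition of [1] is assumed throughout.

*Assumption 1:* $A_i>0$ for every $i$.

To treat messages and beliefs together, we index them by a set $S\subseteq\mathcal N_i$. The subscript $i\to j$ abbreviates $(i,\mathcal N_i\setminus\{j\})$, and the subscript $i$ on $Q$, $\alpha$ and $F$ abbreviates $(i,\mathcal N_i)$.

**Algorithm 1** (Gaussian BP)

1) *Initialization:* $Q_{i,S}(0)=A_i$ and $\alpha_{i,S}(0)=H_i^TW_i^{-1}h_i$.

2) *Main loop:* For $N\ge0$, compute

$$\begin{aligned}
R_{k\to i}(N)&=W_{i,k}+H_{k,i}Q_{k\to i}^{-1}(N)H_{k,i}^T,\\
y_{k\to i}(N)&=h_{i,k}-H_{k,i}Q_{k\to i}^{-1}(N)\alpha_{k\to i}(N),
\end{aligned}$$

and

$$Q_{i,S}(N+1)=A_i+\sum_{k\in S}H_{i,k}^TR_{k\to i}^{-1}(N)H_{i,k},\tag{1}$$

$$\alpha_{i,S}(N+1)=\alpha_{i,S}(0)+\sum_{k\in S}H_{i,k}^TR_{k\to i}^{-1}(N)y_{k\to i}(N).\tag{2}$$

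3) *Output:* $\hat x_i(N)=Q_i^{-1}(N)\alpha_i(N)$.

This is the algorithm of [1], with its two half-steps merged. Since $R_{k\to i}(N)\ge W_{i,k}$, induction shows that all the inverses exist and that

$$A_i\le Q_{i,S}(N)\le A_i+\sum_{k\in S}B_{i,k}.\tag{3}$$

Let $\bar u=\max_i|\mathcal N_i|-1$. We assume that $\bar u\ge1$ and that some $H_{i,j}$ is nonzero, since otherwise the iteration is stationary from $N=1$ on. We write $\|v\|_P^2=v^TPv$, and $\|\cdot\|$ denotes the Euclidean or spectral norm.

## III. CONVERSION OF MESSAGES INTO COSTS

### A. The cost recursion

Define the local costs

$$f_i(x)=\|h_i-H_ix\|^2_{W_i^{-1}},\qquad f_{i,k}(x,y)=\|h_{i,k}-H_{i,k}x-H_{k,i}y\|^2_{W_{i,k}^{-1}}.$$

Let $F^0_{i,S}=f_i$ and

$$F^{N+1}_{i,S}(x)=f_i(x)+\sum_{k\in S}\min_y\big\{f_{i,k}(x,y)+F^N_{k\to i}(y)\big\}.\tag{4}$$

For $P,W>0$, completing the square gives the standard identity

$$\min_y\big\{\|v-Hy\|^2_{W^{-1}}+\|y-\mu\|_P^2\big\}=\|v-H\mu\|^2_{(W+HP^{-1}H^T)^{-1}}.$$

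Applying it to each term of (4) and comparing with (1)–(2), we obtain by induction

$$F^N_{i,S}(x)=x^TQ_{i,S}(N)x-2\alpha_{i,S}^T(N)x+F^N_{i,S}(0).$$

In particular,

$$F_i^N(x)=\|x-\hat x_i(N)\|^2_{Q_i(N)}+\min F_i^N.\tag{5}$$

Algorithm 1 discards the additive constants. We keep them because they make the costs comparable from one step to the next.

### B. Monotonicity and growth of the costs

Let $E$ be the largest of the numbers $f_i(0)$ and $f_{i,k}(0,0)$.

*Lemma 1:* For $N\ge1$, we have $0\le F^{N-1}_{i,S}\le F^N_{i,S}$ pointwise, and

$$F_i^N(0)\le3(\bar u+1)EN\bar u^{N-1}.$$

*Proof:* The local costs are nonnegative, so $0\le F^0_{i,S}\le F^1_{i,S}$. The right side of (4) is nondecreasing in the functions $F^N_{k\to i}$, so the first claim follows by induction.

Let $p_N=E+\max_{k\to i}F^N_{k\to i}(0)$. Taking $x=y=0$ in (4) gives $p_{N+1}\le2E+\bar up_N$, and $p_0\le2E$. Hence $p_{N-1}\le2EN\bar u^{N-1}$. The same choice gives $F_i^N(0)\le E+(\bar u+1)p_{N-1}$, which proves the second claim. ∎

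## IV. CONVERGENCE CONDITIONS

*Notation 1:* Let

$$\gamma=\max_{i,\,j\in\mathcal N_i}\big\|W_{i,j}^{-1/2}H_{i,j}A_i^{-1/2}\big\|^2,\qquad\beta=\min_i\sigma_{\min}(A_i),$$

$$a=\frac{\bar u\gamma}{1+\bar u\gamma},\qquad b=\frac{\gamma}{1+\gamma},\qquad\theta=ab\in(0,1).$$

As in [1], let $\bar\xi=\max_i\log\big\|I+\big(\sum_{j\in\mathcal N_i}B_{i,j}\big)A_i^{-1}\big\|$. Finally, put

$$\epsilon_N=(1-e^{-\bar\xi})\theta^{N-1},\qquad\text{so that}\quad 0<\epsilon_N<1,\quad\epsilon_N\le\bar\xi\theta^{N-1}.$$

By the definition of $\gamma$, we have $B_{i,j}\le\gamma A_i$ and $H_{i,j}A_i^{-1}H_{i,j}^T\le\gamma W_{i,j}$. Since eigenvalues are bounded by the norm, we also have $A_i+\sum_jB_{i,j}\le e^{\bar\xi}A_i$. Together with (3), these facts give

$$Q_{k\to i}(N)\le(1+\bar u\gamma)A_k,\qquad R_{k\to i}(N)\le(1+\gamma)W_{i,k},\qquad Q_i(N)\le e^{\bar\xi}A_i.$$

We use these inequalities in the equivalent form

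$$Q_{k\to i}-A_k\le aQ_{k\to i},\qquad R_{k\to i}-W_{i,k}\le bR_{k\to i},\qquad Q_i-A_i\le(1-e^{-\bar\xi})Q_i,\tag{6}$$

valid at every time $N$.

### A. Convergence of the information matrix

Matrix inversion preserves relative errors: for $X,Y>0$ and $c>0$,

$$X\ge cY\quad\Longrightarrow\quad Y^{-1}\ge cX^{-1}.\tag{7}$$

Adding a fixed positive definite matrix reduces them. Each iteration adds two such matrices, which contribute the factors $a$ and $b$.

*Lemma 2:* For all $i$, $S\subseteq\mathcal N_i$ and $N\ge1$,

$$0\le Q_{i,S}(N)-Q_{i,S}(N-1)\le\theta^{N-1}\big(Q_{i,S}(N)-A_i\big).$$

*Proof:* By Lemma 1, the quadratic function $F^N_{i,S}-F^{N-1}_{i,S}$ is nonnegative. Its quadratic part is therefore positive semidefinite, which is the left inequality.

The right inequality is an equality for $N=1$. Suppose that it holds at time $N$ for all $i$ and $S$. Fix $k\in S$, and write $P,P_+$ for $Q_{k\to i}$ and $R,R_+$ for $R_{k\to i}$ at times $N-1,N$. The induction hypothesis and (6) give $P\ge(1-a\theta^{N-1})P_+$. By (7), $P_+^{-1}\ge(1-a\theta^{N-1})P^{-1}$. Using (6) again,

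$$R_+\ge R-a\theta^{N-1}(R-W_{i,k})\ge(1-\theta^N)R.$$

Thus $R^{-1}\ge(1-\theta^N)R_+^{-1}$. Substituting this into (1), for each $k\in S$, yields

$$Q_{i,S}(N)-A_i\ge(1-\theta^N)\big(Q_{i,S}(N+1)-A_i\big),$$

which is the claim at time $N+1$. ∎

*Theorem 1:* Under Assumption 1, for all $i$ and $N\ge1$,

$$Q_i(N-1)\ge(1-\epsilon_N)Q_i(N)\tag{8}$$

and

$$\|Q_i^{-1}(N-1)-Q_i^{-1}(N)\|\le\beta^{-1}\bar\xi\,\theta^{N-1}.$$

*Proof:* Lemma 2 and the last inequality in (6) give (8). By (7) and (3),

$$0\le Q_i^{-1}(N-1)-Q_i^{-1}(N)\le\epsilon_NQ_i^{-1}(N-1)\le\epsilon_N\beta^{-1}I.\qquad∎$$

*Corollary 1:* Under Assumption 1, $Q_i(N)$ converges to some $\bar Q_i\ge A_i>0$, with error $O(\theta^N)$.

*Proof:* By Lemma 2 and (3), the $N$-th increment has norm at most $\theta^{N-1}\|\sum_jB_{i,j}\|$. ∎

### B. Convergence of the estimate

*Lemma 3:* Let $G(x)=\|x-x'\|_{Q'}^2+c'$ and $F(x)=\|x-\hat x\|_Q^2+c$. Suppose that $0\le G\le F$ pointwise and $Q'\ge(1-\epsilon)Q$, where $0<\epsilon<1$. Then

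$$\|\hat x-x'\|_{Q'}^2\le\epsilon c.$$

*Proof:* Put $w=\hat x-x'$ and $D=\|w\|^2_{Q'}$. Note that $c'=G(x')\ge0$ and $\|w\|_Q^2\le D/(1-\epsilon)$. At the point $x=\hat x+\frac{1-\epsilon}{\epsilon}w$ we have $x-x'=w/\epsilon$. Therefore

$$\frac{D}{\epsilon^2}\le G(x)\le F(x)\le\frac{(1-\epsilon)D}{\epsilon^2}+c,$$

that is, $D\le\epsilon c$. ∎

*Theorem 2:* Under Assumption 1, for all $i$ and $N\ge1$,

$$\|\hat x_i(N)-\hat x_i(N-1)\|^2\le\frac{3(\bar u+1)\bar\xi E}{\beta}\,N(\bar u\theta)^{N-1}.$$

*Proof:* By (5), Lemma 1 and (8), Lemma 3 applies to $G=F_i^{N-1}$ and $F=F_i^N$ with $\epsilon=\epsilon_N$. Since $Q_i(N-1)\ge\beta I$,

$$\beta\|\hat x_i(N)-\hat x_i(N-1)\|^2\le\epsilon_N\min F_i^N\le\bar\xi\theta^{N-1}F_i^N(0).$$

Now use the bound on $F_i^N(0)$ from Lemma 1. ∎

Summing the increments gives the convergence condition.

*Corollary 2:* Under Assumption 1, if $\bar u\theta<1$, then every $\hat x_i(N)$ converges, with error $O(\tau^N)$ for each $\tau>\sqrt{\bar u\theta}$.

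### C. Recovering the bounds of [1]

The convergence proof is now complete. It remains to compare constants with [1].

Let $\bar n$ and $\bar m$ be the largest state and measurement dimensions, and let $\bar z$ be the largest absolute entry of a measurement. Let $\bar r,\underline r$ be the largest and smallest singular values among the $W_i,W_{i,j}$, and $\bar h,\underline h$ those among the $H_i,H_{i,j}$. The constants of [1] require $\underline h>0$. Put

$$\underline q=\frac{\underline h^2}{\bar r},\qquad\Gamma=\frac{\bar h^2}{\underline r\,\underline q},\qquad\bar\delta=\bar\xi\sqrt{\bar n(\bar u+1)},\qquad\rho=\frac{(\bar u+1)\Gamma}{1+(\bar u+1)\Gamma}\cdot\frac{\Gamma}{1+\Gamma}.$$

The number $\rho$ is called both $\rho$ and $\lambda_1$ in [1]. Subject to Remark 1 below, the results there are as follows.

- Theorem 1 of [1] bounds $\|Q_i^{-1}(N-1)-Q_i^{-1}(N)\|$ by $\underline q^{-1}(e^{\bar\delta\bar\rho^{N-1}}-1)$, where $\bar\rho=\rho\sqrt{\bar u}$. For $\bar\rho<1$ and large $N$, it also gives the bound $2\underline q^{-1}\bar\delta\bar\rho^{N-1}$. Its corollary is exponential convergence when $\bar\rho<1$.
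- Theorem 2 of [1] bounds $\|\hat x_i(N)-\hat x_i(N-1)\|$ by $\bar\chi\kappa^N$, for $\bar u\rho<1$ and $N$ beyond a threshold. Its corollary is exponential convergence when $\kappa<1$.

Here $\bar\chi=\bar\eta(\bar\psi+c_2)$, with

$$\bar\eta=\frac{\bar\varepsilon\bar z\sqrt{8\bar m(\bar u+1)}}{\underline r},\qquad\bar\psi=\frac{2d\,\bar\delta}{\rho\,\underline q\,(d-1)}.$$

Of the remaining constants, we need only that $\kappa\ge\bar u\sqrt\rho$, $d>1$, $c_2\ge0$ and $\bar\varepsilon\ge\bar h$. (The constant $\bar\varepsilon$ is left undefined in [1]; its definition in [5] satisfies this inequality.)

Since $t\le e^t-1$, $\rho\le\bar\rho$ and $\sqrt{\bar u\rho}\le\kappa$, both theorems and both corollaries follow from the next statement.

*Proposition 1:* Under Assumption 1 and $\underline h>0$, for all $i$ and $N\ge1$,

$$\|Q_i^{-1}(N-1)-Q_i^{-1}(N)\|\le\underline q^{-1}\bar\delta\rho^{N-1},\qquad\|\hat x_i(N)-\hat x_i(N-1)\|\le\bar\chi(\bar u\rho)^{N/2}.$$

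*Proof:* The definitions give $\underline qI\le A_i\le\Gamma\underline qI$ and $\underline q\le\|B_{i,j}\|\le\Gamma\underline q$. Hence $\beta\ge\underline q$ and $\Gamma\ge\max\{\gamma,1/\gamma\}$. Since $\rho$ increases with $\Gamma$, replacing $\Gamma$ by $\gamma$ gives

$$\frac\theta\rho\le1-\frac1{(\bar u+1)(1+\bar u\gamma)}.\tag{9}$$

The first bound now follows from Theorem 1.

For the second, note that $\bar\xi\ge\log(1+\gamma)\ge\gamma/(1+\gamma)$. Thus

$$\bar\xi\Gamma\ge\frac{\max\{\gamma,1\}^2}{1+\gamma}\ge\frac{1+\gamma}4.$$

Using $Nt^{N-1}\le1/(1-t)$ for $0\le t<1$, we obtain from (9)

$$N(\theta/\rho)^{N-1}\le(\bar u+1)(1+\bar u\gamma)\le4\bar u(\bar u+1)\bar\xi\Gamma.$$

Theorem 2 therefore yields

$$\|\hat x_i(N)-\hat x_i(N-1)\|^2\le\frac{12(\bar u+1)^2\bar\xi^2\Gamma E}{\rho\,\underline q}\,(\bar u\rho)^N.$$

Finally, $E\le\bar m\bar z^2/\underline r$ implies $\bar\chi^2\ge\bar\eta^2\bar\psi^2\ge32(\bar u+1)^2\bar\xi^2\Gamma E/(\rho^2\underline q)$. This exceeds the constant above because $\rho<1$. ∎

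*Remark 1:* We have written $\underline q$ in two places where our copy of [1] has a quantity of order $\bar h^2$: the constant $\beta_1$ of Theorem 1, and the denominator of $\bar\psi$. These are misprints, since the bounds would otherwise be false. To see this, take a path of three scalar nodes with unit noise variances, $H_i=1$, $H_{i,j}=0.1$, and data for which the first increment is nonzero. Both theorems of [1] then cover $N=1$. Add an isolated node with $H_i=s$, $W_i=1$ and $h_i=0$. As $s\to\infty$ the increments do not change, but the printed bound of Theorem 1 and the printed product $\bar\eta\bar\psi$ tend to zero. The remaining term $\bar\eta c_2$ is removed by multiplying all measurement matrices by a small $t>0$: it scales as $t$, whereas $\bar\eta\bar\psi$ and the increment of the estimate scale as $1/t$.

*Remark 2:* Corollary 2 covers more networks than the condition $\kappa<1$. Since $\Gamma\ge1$, for $\bar u\ge2$ we have $\rho\ge3/8$, and hence $\kappa>1$. So $\kappa<1$ holds only for unions of paths and cycles, for which convergence is also addressed by the single-cycle results of [6], [8]. The condition $\bar u\theta<1$ always holds for such graphs, and it holds for any degree when $\bar u\gamma\le1$.

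### D. A divergent example

Assumption 1 alone does not imply convergence of the estimates, so Corollary 2 needs some further hypothesis.

*Example 1:* Take the complete bipartite graph with ten nodes on each side. Each left node $i=1,\dots,10$ is scalar, with $H_i=W_i=h_i=1$. Each right node $j$ has $x_j\in\mathbb R^{10}$, $H_j=I$, $h_j=0$ and $W_j=241I-24\cdot\mathbf 1\mathbf 1^T>0$. On each edge, $H_{i,j}=1$, $H_{j,i}=-e_i^T$, $W_{i,j}=1$ and $h_{i,j}=0$, where $e_i$ is the $i$-th unit vector. Assumption 1 holds.

By symmetry, all messages from the left at time $N$ have the same variance $v_N=Q_{i\to j}^{-1}(N)\in(0,1]$ and the same mean $m_N=v_N\alpha_{i\to j}(N)$, with $m_0=1$. A right node conditions one coordinate on observations $m_N$ of the other nine, each with noise variance $1+v_N$. The covariance of these observations has eigenvalue $26+v_N$ on the vector $\mathbf 1$. The conditional mean and variance are therefore $-gm_N$ and $217-24g$, where $g=216/(26+v_N)\ge8$. With $r=218-24g\in(0,26]$, equations (1)–(2) give

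$$m_{N+2}=\frac{r-9gm_N}{r+9},\qquad\hat x_i(N+2)=\frac{r-10gm_N}{r+10}.$$

Whenever $|m_N|\ge1$, it follows that $|m_{N+2}|\ge\frac{72}{35}|m_N|-1\ge\frac{37}{35}|m_N|$. Thus $m_N$ is unbounded along even $N$, and so is $\hat x_i(N)$.

## V. CONCLUSION

Under the regularity condition, the relative increments of the information matrices decay like $\theta^N$, while the minimum costs grow at most like $N\bar u^N$. Because the costs increase pointwise, the squared increment of an estimate is at most a constant times the product of these two quantities. This proves the convergence theorems of [1] and gives the wider sufficient condition $\bar u\theta<1$. We do not claim that this condition is necessary, but Example 1 shows that it cannot simply be dropped.
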